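\documentclass{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}[1]{\mathrm{conv}(#1)}
\newcommand{\dmax}{d_{\max}}

\title{On Maximal Depth of Polytopes\\ with a Given Number of Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The depth complexity of a polytope is the number of rounds of convex hulls and Minkowski sums needed to build it. Equivalently, it is the least depth of an input convex maxout network, of any width, for its support function. Valerdi showed that it is at most $\lceil\log_2 k\rceil$ for a polytope with $k$ vertices. For an $n$-polytope with $f$ facets this gives the bound $\lceil\log_2 U(n,f)\rceil$, where $U(n,f)$ is the vertex count in McMullen's Upper Bound Theorem.

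We prove that this bound is sharp up to a factor $1-o(1)$ as $n\to\infty$, uniformly in $f$. In particular, the largest depth of a polytope with $f$ facets is $(0.694\ldots+o(1))f$. The proof rests on two lower bounds for simple polytopes, which need neither large complete subgraphs nor indecomposability. They also show that depth is very unstable. The $n$-cube has depth $1$, yet almost every combinatorial $n$-cube has depth greater than $n/5$, and some have depth $n-O(\sqrt n\log n)$. For Input Convex Neural Networks (ICNNs) with ReLU activations, combinatorial $n$-cubes can require depth $2^{\Omega(n)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \textit{depth complexity} $d(P)$ of a polytope $P\subset\R^n$ is $0$ when $P$ is a point. Otherwise it is the least $m$ for which there is a finite Minkowski decomposition
\begin{equation}\label{eq:depth}
  P=\sum_i \conv{A_i\cup B_i},\qquad d(A_i),\,d(B_i)<m .
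\end{equation}
The support function $\mathcal FP(x)=\max_{z\in P}z\cdot x$ turns convex hulls into maxima and Minkowski sums into sums. Hence $d(P)$ is the least number of hidden layers in a network that computes $\mathcal FP$ from linear functions using binary maxima and nonnegative linear combinations \cite{HBDS,BBY}. The width is not restricted. If negative weights are allowed, two hidden layers always suffice, by a recent theorem of Brunck, Hertrich, Ruess, Stade and Yehudayoff \cite{two}.

Valerdi \cite{Val} made the first systematic study of $d(P)$. We write $f_0(P)$ for the number of vertices of $P$, and $\log$ for the binary logarithm.

\begin{theorem}[Valerdi \cite{Val}, Sections 2--4]\label{thm:val}
Let $P$ and $P'$ be polytopes.
\begin{enumerate}[label=(\alph*)]
\item $d(P)\le\lceil\log f_0(P)\rceil$, with equality if the graph of $P$ is complete.
\item Every nonempty face and every affine image of $P$ has depth at most $d(P)$.
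\item $d(P\times P')=\max\{d(P),d(P')\}$.
\end{enumerate}
\end{theorem}

The same paper gives upper bounds in terms of the numbers of edges and of $2$-faces. We consider the number of facets, that is, the number of constraints in the linear program that defines $\mathcal FP$. Let $\dmax(n,f)$ be the largest depth of an $n$-polytope with at most $f$ facets. An upper bound comes from counting vertices.

\begin{theorem}[McMullen \cite{McM}]\label{thm:ubt}
Let $f>n\ge2$ and $r=f-n$. An $n$-polytope with at most $f$ facets has at most
\[
  U(n,f)=\binom{r+\lfloor n/2\rfloor}{r}+\binom{r+\lceil n/2\rceil-1}{r}
\]
vertices. The polar of the cyclic polytope $C_n(f)$ is simple and attains this bound.
\end{theorem}

Theorems \ref{thm:val}(a) and \ref{thm:ubt} give
\begin{equation}\label{eq:upper}
  \dmax(n,f)\le\lceil\log U(n,f)\rceil .
\end{equation}
How far can \eqref{eq:upper} be improved? The construction behind it uses no Minkowski sums, whereas simple polytopes have many Minkowski summands, and these can help a great deal. Polygons have depth at most $2$ \cite{Val}, and the $n$-cube has $2^n$ vertices but depth $1$.

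Earlier lower bounds leave a wide gap. Complete subgraphs give $\lceil\log(n+1)\rceil$ for the simplex and $\lceil\log k\rceil$ for $C_n(k)$ with $n\geq4$ \cite{Val}. Both values are at most logarithmic in the number of facets, and the graph of a simple $n$-polytope has no complete subgraph on more than $n+1$ vertices. The bound for the simplex was extended to approximations in \cite{BBY,BY}. Hertrich and Stargalla \cite{HS} proved exponential lower bounds for a polytope with few facets, but for size rather than depth.

The best bound in terms of $f$ that we can extract from the literature is $\Omega(\sqrt f)$. Bogomolov, Fiorini, Maksimenko and Pashkovich \cite{BFMP} obtain a realization of $C_4(k)$ as a projection of a polytope with $O(\log^2k)$ facets, and that polytope has depth at least $\log k$ by Theorem \ref{thm:val}.\\

\noindent\textit{Maximal Depth Results}\\

Our main result is that \eqref{eq:upper} admits no asymptotic improvement.

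\begin{theorem}\label{thm:main}
As $n\to\infty$, uniformly in $f>n$,
\[
  \dmax(n,f)=(1+o(1))\log U(n,f).
\]
Moreover, there is an absolute constant $c>0$ such that $\dmax(n,f)\ge c\log U(n,f)$ whenever $f>n\ge4$.
\end{theorem}

It follows that the largest depth of a polytope with at most $f$ facets, in any dimension, is $(\log\varphi+o(1))f$, where $\varphi$ is the golden ratio.

In Section \ref{sec:upper}, we estimate the right side of \eqref{eq:upper}. In Section \ref{sec:generic}, we prove a lower bound for simple polytopes whose facet normals are \textit{generic}. This condition, defined there, holds outside the zero set of a nonzero polynomial.

\begin{theorem}\label{thm:generic}
A generic simple $n$-polytope $P$ with $n+r$ facets and depth $m$ satisfies
\[
  f_0(P)\le 1+\sum_{j=1}^m2^{j-1}\binom{r+j-1}{j}\le 2^m\binom{m+r}{m}.
\]
\end{theorem}

For $r=1$ the first inequality reads $f_0(P)\le2^m$, which is Valerdi's bound for the simplex. Theorem \ref{thm:generic} yields Theorem \ref{thm:main} when $r$ is small compared with $n$. For the remaining range, we show in Section \ref{sec:products} that the product formula of Theorem \ref{thm:val}(c) fails almost as badly as possible under perturbation.

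\begin{theorem}\label{thm:product}
There is an absolute constant $c_0$ with the following property. For every simple $p$-polytope $Q$ with $p\geq1$ and every $s\ge2$, there are arbitrarily small perturbations of the facet normals of $Q^s$ that give a combinatorially equivalent polytope $P$ with
\[
  d(P)\ge\Big(1-c_0\,\frac{p+\log s}{\sqrt s}\Big)\log f_0(P).
\]
\end{theorem}

In Section \ref{sec:polytopes}, we apply these bounds to combinatorial cubes and prove Theorem \ref{thm:main}.\\

\noindent\textit{Consequences for Input Convex Neural Networks}\\

Requiring each $B_i$ in \eqref{eq:depth} to be a point, at every level of the recursion, defines the quantity $d_0(P)$. It is the least depth of a ReLU ICNN \cite{AXK} for $\mathcal FP$, and it satisfies $d(P)\le d_0(P)<f_0(P)$ \cite{BBHRY,Val}. Bakaev, Brunck, Hertrich, Reichman and Yehudayoff \cite{BBHRY} showed that $d_0$ equals $n$ for the $n$-simplex and is unbounded in dimension $3$. Their lower bounds are at most linear in the number of facets.

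Our method treats $d$ and $d_0$ together. It gives combinatorial $n$-cubes with $d_0(P)\ge2^{\Omega(n)}$. Thus the function $|x_1|+\dots+|x_n|$, which needs one hidden layer, can need exponentially many after an arbitrarily small change in the $2n$ constraints of its linear program.

\section{Depth Upper Bounds from Facets}\label{sec:upper}

For $x,y>0$, let
\[
  \psi(x,y)=x\log(1+y/x)+y\log(1+x/y).
\]
This function is increasing in each variable, homogeneous of degree one, and tends to $0$ as $y\to0$ with $x$ fixed. Since $\psi(1,1)=2$, we have $\psi(x,y)\ge2\min\{x,y\}$. For positive integers $x,y$, the standard estimates for binomial coefficients \cite[Sections 11.1 and 17.5]{CT} are
\begin{equation}\label{eq:binom}
  \sqrt{\frac{x+y}{8xy}}\;2^{\psi(x,y)}\le\binom{x+y}{x}\le2^{\psi(x,y)} .
\end{equation}

\begin{proposition}\label{prop:upper}
Let $f>n\ge2$, $h=\lfloor n/2\rfloor$ and $r=f-n$. Then
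\[
  \psi(h,r)-\tfrac12\log\big(4\psi(h,r)\big)\le\log U(n,f)\le\psi(h,r)+1 .
\]
In particular, $\dmax(n,f)\le\psi(h,r)+2$.
\end{proposition}
\begin{proof}
Since $\lceil n/2\rceil-1\le h$, we have
\begin{equation}\label{eq:U}
  \binom{h+r}{r}\le U(n,f)\le2\binom{h+r}{r}.
\end{equation}
Now apply \eqref{eq:binom}, using $hr/(h+r)\le\min\{h,r\}\le\psi(h,r)/2$. The last statement follows from \eqref{eq:upper}.
\end{proof}

\section{Depth Lower Bounds for Generic Polytopes}\label{sec:generic}

The complete subgraph bound in \cite{Val}, credited there to Santos, follows a set of vertices through \eqref{eq:depth}. Some summand keeps all of them distinct, and one side of its convex hull keeps half of them. We use the same halving step. In a simple polytope, however, every summand may merge some of the vertices, and the task is to control how many.

Let $a_1,\dots,a_f\in\R^n$, and let $F_1,\dots,F_L$ be distinct subsets of $[f]=\{1,\dots,f\}$. Consider the homogeneous linear system
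\begin{equation}\label{eq:system}
  a_j\cdot z_l-b_j=0\qquad(l\in[L],\ j\in F_l)
\end{equation}
in the unknowns $z_1,\dots,z_L\in\R^n$ and $b_j\in\R$ for $j\in\bigcup_lF_l$. We call $(a_1,\dots,a_f)$ \textit{generic} if, for each of the finitely many families $F_1,\dots,F_L$, this system has the largest rank that it takes for any $f$ vectors in $\R^n$.

The generic tuples form an open set whose complement lies in the zero set of a nonzero polynomial. Rescaling the $a_j$ does not affect genericity. A simple polytope is \textit{generic} if its outer facet normals are. Small perturbations of the normals preserve the combinatorial type of a simple polytope, so every simple polytope has a generic realization.

The next count is known from Whiteley's work on parallel redrawings \cite{Whi} and from the description of very generic discriminantal arrangements conjectured by Bayer and Brandt \cite{BB} and proved by Athanasiadis \cite{Ath}. We include a short proof.

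\begin{lemma}\label{lem:count}
Let $(a_1,\dots,a_f)$ be generic and $L\ge2$. If \eqref{eq:system} has a solution in which $z_1,\dots,z_L$ are distinct, then
\[
  \sum_{l=1}^L\big(|F_l|-n\big)\le\Big|\bigcup_{l=1}^LF_l\Big|-n-1 .
\]
\end{lemma}
\begin{proof}
We first show that the equations are linearly independent. A dependence among them is an array $(\omega_{lj})$, with $\omega_{lj}=0$ for $j\notin F_l$, such that
\begin{equation}\label{eq:dep}
  \sum_j\omega_{lj}a_j=0\quad\text{for all }l,\qquad\qquad\sum_l\omega_{lj}=0\quad\text{for all }j.
\end{equation}

By genericity, the rank of the system is constant near $(a_1,\dots,a_f)$. Hence the orthogonal projection onto its solution space depends smoothly on the $a_j$. Given any $v_1,\dots,v_f\in\R^n$, we can therefore extend our solution to a smooth family of solutions for the vectors $a_j+\xi v_j$, with $\xi$ near $0$. Differentiating at $\xi=0$ gives
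\[
  v_j\cdot z_l+a_j\cdot\dot z_l-\dot b_j=0\qquad(j\in F_l).
\]
Multiply by $\omega_{lj}$ and sum. By \eqref{eq:dep}, we get $\sum_jv_j\cdot\sum_l\omega_{lj}z_l=0$. The $v_j$ were arbitrary, so every dependence satisfies
\begin{equation}\label{eq:moment}
  \sum_l\omega_{lj}z_l=0\quad\text{for all }j.
\end{equation}

Choose $u\in\R^n$ so that the numbers $y_l=u\cdot z_l$ are distinct. If $(\omega_{lj})$ is a dependence, then so is $(y_l\omega_{lj})$: the first condition in \eqref{eq:dep} is immediate, and the second follows from \eqref{eq:moment}. By iterating and taking linear combinations, $(\phi(y_l)\omega_{lj})$ is a dependence for every polynomial $\phi$. Fix $l$ and choose $\phi$ to be $1$ at $y_l$ and $0$ at the other $y_{l'}$. The second condition in \eqref{eq:dep} then gives $\omega_{lj}=0$ for all $j$.

The system thus has $\sum_l|F_l|$ independent equations in $nL+|\bigcup_lF_l|$ unknowns. Its solutions with $z_1=\dots=z_L$ form an $n$-dimensional space, which does not contain the given solution. So the solution space has dimension at least $n+1$, and the inequality follows.
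\end{proof}

Fix a generic simple $n$-polytope $P$ with outer facet normals $a_1,\dots,a_f$. For a vertex $\sigma$, let $F(\sigma)\subset[f]$ index the $n$ facets containing it. For a nonempty set $S$ of vertices, put
\[
  F(S)=\bigcup_{\sigma\in S}F(\sigma),\qquad r(S)=|F(S)|-n .
\]
Then $r(S)=0$ if $|S|=1$, and $r(S)\ge1$ otherwise.

A polytope $R\subset\R^n$ \textit{fits} $S$ if, for each $\sigma\in S$, some point $R_\sigma\in R$ maximizes over $R$ all the functionals $a_j$ with $j\in F(\sigma)$. These functionals form a basis, so $R_\sigma$ is unique and is a vertex of $R$. The nonempty fibers of the map $\sigma\mapsto R_\sigma$ on $S$ are the \textit{classes} of $R$. We say that $R$ \textit{separates} $S$ if it fits $S$ and all its classes are singletons. Define
\[
  \delta(S)=\min\{d(R):R\text{ separates }S\},
\]
and define $\delta_0(S)$ in the same way from $d_0$. Neither quantity increases when $S$ is replaced by a subset. Since $P$ separates $S$, we have $\delta(S)\le d(P)$ and $\delta_0(S)\le d_0(P)$.

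\begin{lemma}\label{lem:step}
If $|S|\ge2$, there is a polytope that fits $S$ and has $L\ge2$ classes $C_1,\dots,C_L$ such that
\begin{enumerate}[label=(\alph*)]
\item $\sum_lr(C_l)\le r(S)-1$;
\item some $S'\subset S$ with $|S'|\ge L/2$ has $\delta(S')\le\delta(S)-1$.
\end{enumerate}
The same statement holds with $\delta_0$ in place of $\delta$ and $L-1$ in place of $L/2$.
\end{lemma}
\begin{proof}
Let $T$ separate $S$, with $d(T)=\delta(S)$. It is not a point, so $T=\sum_i\conv{A_i\cup B_i}$ with $d(A_i),d(B_i)<\delta(S)$. Write $T_\sigma$ as a sum of points of the summands. A linear functional maximized at $T_\sigma$ is maximized, on each summand, at the corresponding point. Hence every summand fits $S$. As $T_\sigma$ is not constant on $S$, some summand $R=\conv{A\cup B}$ has $L\ge2$ classes.

Let $z_l$ be the value of $R_\sigma$ on $C_l$, let $b_j=\max_{z\in R}a_j\cdot z$, and let $F_l=F(C_l)$. Then \eqref{eq:system} holds. The $F_l$ are distinct, since the equations indexed by $F_l$ determine $z_l$. Lemma \ref{lem:count} gives (a).

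Each $z_l$ is a vertex of $R$ and so lies in $A$ or $B$. Say that $A$ contains at least $L/2$ of them, and let $S'$ consist of one element from each of the corresponding classes. Since $A\subset R$, the polytope $A$ separates $S'$, which gives (b). In the version for $\delta_0$, the polytope $B$ is a point, so $A$ contains at least $L-1$ of the $z_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
For integers $m,r\ge0$, let $M(m,r)=\sum_{j=1}^m2^{j-1}\binom{r+j-1}{j}$. The binomial coefficient counts the multisets of size $j$ drawn from $r$ symbols. Hence $M(m,r)$ is nondecreasing and superadditive in $r$. For $m,r\ge1$, Pascal's rule gives
\[
  M(m,r)=M(m,r-1)+2M(m-1,r)+1 .
\]

We prove by induction on $m+r$ that $|S|-1\le M(m,r)$ whenever $\delta(S)\le m$ and $r(S)\le r$. This is clear if $|S|=1$. Otherwise $m,r\ge1$, and we apply the induction hypothesis to the sets $C_l$ and $S'$ of Lemma \ref{lem:step}:
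\begin{align*}
  |S|-1&=\sum_l(|C_l|-1)+L-1\\
  &\le\sum_lM(m,r(C_l))+2|S'|-1\\
  &\le M(m,r-1)+2M(m-1,r)+1=M(m,r).
\end{align*}
Taking $S$ to be the vertex set of $P$ proves the first inequality. The second follows from $\sum_{j=0}^m\binom{r+j-1}{j}=\binom{m+r}{m}$.
\end{proof}

\section{Depth Lower Bounds for Perturbed Products}\label{sec:products}

To obtain the sharp constant, we need almost all of $S$ to remain distinct in the summand at almost every step. Lemma \ref{lem:step}(a) will guarantee this unless some class is large. We now construct polytopes for which large classes can be made to occur only a few times.

Let $Q=\{y\in\R^p:u_j\cdot y\le1,\ j\in[k]\}$ be a simple $p$-polytope with $k$ facets and vertex set $V$, and let $q=|V|$. Each vertex lies on $p$ facets and each facet has at least $p$ vertices, so $k\le q$. Write points of $\R^{ps}$ as $z=(z_1,\dots,z_s)$ with $z_i\in\R^p$. Given $g_1,\dots,g_s\in\R^{ps}$ and $\eps>0$, choose a generic tuple of vectors $a_{ij}$ with
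\begin{equation}\label{eq:normals}
  \big|a_{ij}\cdot z-(u_j\cdot z_i-\eps\,g_i\cdot z)\big|\le\eps^2|z|\qquad\text{for all }z\in\R^{ps},
\end{equation}
and set
\[
  P=\{z\in\R^{ps}:a_{ij}\cdot z\le1,\ i\in[s],\ j\in[k]\}.
\]
Up to the error in \eqref{eq:normals}, the constraints say that $z_i\in(1+\eps\,g_i\cdot z)Q$. This resembles the deformed products of Amenta and Ziegler \cite{AZ}, except that every factor depends on all the others.

For small $\eps$, the polytope $P$ is simple and has the same vertex-facet incidences as $Q^s$. We label its vertices by the tuples $\sigma\in V^s$, so that $F(\sigma)=\{(i,j):u_j\cdot\sigma_i=1\}$. For nonempty $C\subset V^s$ and $\sigma\in V^s$, define
\[
  C[i]=\{\tau_i:\tau\in C\},\quad J(C)=\{i:|C[i]|\ge2\},\quad D(\sigma,C)=\{i:\sigma_i\notin C[i]\}.
\]

For $D,J\subset[s]$, we say that $D$ is \textit{positive on} $J$ if there is a nonzero $z\in\R^{ps}$ with $z_i=0$ for all $i\notin D$ and $g_i\cdot z\ge0$ for all $i\in J$. This property passes to subsets of $J$. The first lemma shows that merging vertices forces positivity.

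\begin{lemma}\label{lem:positive}
Let $\eps$ be sufficiently small in terms of $Q$, $s$ and $g_1,\dots,g_s$. Suppose that $R$ fits $S\subset V^s$, that $C$ is a class of $R$, and that $\sigma\in S\setminus C$. Then $D=D(\sigma,C)$ is positive on $J(C)\setminus D$.
\end{lemma}
\begin{proof}
The implied constants below depend only on $Q$, $s$ and the $g_i$. Let $R_C$ be the common value of $R_\tau$ for $\tau\in C$, and let $z$ be the unit vector in the direction of $R_\sigma-R_C$. Then $a_{ij}\cdot z\le0$ for $(i,j)\in F(C)$, with equality if also $(i,j)\in F(\sigma)$.

Let $i\notin D$. Since $\sigma_i\in C[i]$, equality holds for the $p$ indices $j$ with $u_j\cdot\sigma_i=1$. For these, \eqref{eq:normals} gives $u_j\cdot z_i=\eps\,g_i\cdot z+O(\eps^2)$. The corresponding $u_j$ form a basis of $\R^p$, so
\begin{equation}\label{eq:zi}
  z_i=\eps\,(g_i\cdot z)\,\sigma_i+O(\eps^2)\qquad(i\notin D).
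\end{equation}
If moreover $i\in J(C)$, then $C[i]$ contains a vertex of $Q$ other than $\sigma_i$. Choose a facet $j$ of $Q$ that contains this vertex but not $\sigma_i$. Then $(i,j)\in F(C)$, so
\[
  0\ge a_{ij}\cdot z=-\eps\,(g_i\cdot z)(1-u_j\cdot\sigma_i)+O(\eps^2).
\]
As $u_j\cdot\sigma_i<1$, we obtain $g_i\cdot z\ge-O(\eps)$.

By \eqref{eq:zi}, setting $z_i=0$ for all $i\notin D$ moves $z$ by $O(\eps)$. Thus $D\ne\emptyset$ for small $\eps$. After normalizing, we get a unit vector $w$ supported on $D$ with $g_i\cdot w\ge-O(\eps)$ for all $i\in J(C)\setminus D$.

On the other hand, suppose a nonempty set $D'$ is not positive on $J'$. By compactness there is $\gamma>0$ such that $\min_{i\in J'}g_i\cdot w'\le-\gamma$ for all unit vectors $w'$ supported on $D'$. One $\gamma$ serves for all of the finitely many such pairs $(D',J')$. For small $\eps$, the pair $(D,J(C)\setminus D)$ is therefore not among them.
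\end{proof}

Next we choose the $g_i$ so that positivity is rare. Let $\Delta,N,t$ be positive integers. We call $(g_1,\dots,g_s)$ \textit{$(\Delta,N,t)$-balanced} if there do not exist $t$ pairwise disjoint subsets of $[s]$, each of size at most $\Delta$, that are all positive on one set of size at least $N$. We will use the standard bound
\begin{equation}\label{eq:entropy}
  \sum_{i\le\rho N}\binom Ni\le2^{H(\rho)N}\qquad(0<\rho\le1/2),
\end{equation}
where $H$ is the binary entropy function. Note that $H(1/10)<1/2$ and $H(1/100)<1/10$.

\begin{lemma}\label{lem:balanced}
A $(\Delta,N,t)$-balanced tuple exists provided that
\begin{equation}\label{eq:params}
  N\ge10p\Delta\qquad\text{and}\qquad\binom sN\bigg(\sum_{i\le\Delta}\binom si\bigg)^{t}<2^{Nt/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let the $g_i$ be independent standard Gaussian vectors. Fix $J$ and $D$ with $|J|=N$ and $1\le|D|\le\Delta$, and let $w=p|D|\le N/10$. The set $D$ is positive on $J$ exactly when $N$ independent standard Gaussian vectors in $\R^w$ lie in a closed halfspace bounded by a hyperplane through the origin. By Wendel's formula \cite{Wen}, this has probability
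\[
  2^{1-N}\sum_{i<w}\binom{N-1}{i}\le2^{-N}\sum_{i\le w}\binom Ni\le2^{-N/2}.
\]
For pairwise disjoint sets $D$ these events involve disjoint coordinates, so they are independent. A union bound over $J$ and the $t$ sets finishes the proof.
\end{proof}

To use Lemma \ref{lem:positive}, we need a vertex $\sigma$ for which $D(\sigma,C)$ is small. We arrange this by passing to a subset of $S$ that maximizes a potential, in the spirit of the density arguments used in communication complexity \cite{GLMWZ}. For nonempty $S\subset V^s$, let
\[
  W(S)=\max_{\pi_1,\dots,\pi_s}\ \min_{\sigma\in S}\ \prod_{i=1}^s\pi_i(\sigma_i),
\]
where the $\pi_i$ range over probability distributions on $V$. Then $q^{-s}\le W(S)\le1$. Fix a real number $\beta\ge2$, and put
\[
  \theta=\frac{6\beta}{\Delta},\qquad\Phi(S)=\frac{|S|\,W(S)^\theta}{\max\{r(S),1\}^2}.
\]
Passing to a subset does not decrease $W$ and does not increase $r$. Hence
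\begin{equation}\label{eq:mono}
  \frac{\Phi(S')}{\Phi(S)}\ge\frac{|S'|}{|S|}\Big(\frac{W(S')}{W(S)}\Big)^\theta\ge\frac{|S'|}{|S|}\qquad(\emptyset\ne S'\subset S).
\end{equation}
We call $S$ \textit{reduced} if $\Phi(S')\le\Phi(S)$ for all nonempty $S'\subset S$.

\begin{lemma}\label{lem:near}
Let $S$ be reduced, and let $C$ be a proper subset of $S$ with $|C|\ge4^{-\beta}|S|$. Then some $\sigma\in S\setminus C$ has $|D(\sigma,C)|\le\Delta$.
\end{lemma}
\begin{proof}
Suppose not. Let $\pi_1,\dots,\pi_s$ attain $W(S)$, and put
\[
  \alpha_i=\pi_i(V\setminus C[i]),\qquad x=\theta\sum_i\alpha_i,\qquad\nu=|C|/|S|.
\]
Every element of $S$ has positive probability under the product distribution. Hence $\alpha_i<1$ for all $i$, and $x>0$.

Conditioning each $\pi_i$ on $C[i]$ shows that $W(C)\ge W(S)\prod_i(1-\alpha_i)^{-1}$. Thus $(W(C)/W(S))^\theta\ge e^x$. Since $S$ is reduced, \eqref{eq:mono} gives $\nu\le e^{-x}$. In particular $x\le\beta\ln4$, which for $\beta\ge2$ implies
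\begin{equation}\label{eq:x}
  e(1+x)<6\beta .
\end{equation}

Now let $\kappa=6\beta/x$, so that $\kappa>e$. Multiply $\pi_i$ by $\kappa$ outside $C[i]$ and normalize. The normalizing constant is $1+(\kappa-1)\alpha_i\le e^{\kappa\alpha_i}$, and by assumption every element of $S\setminus C$ gains at least $\Delta$ factors $\kappa$. Therefore
\[
  \Big(\frac{W(S\setminus C)}{W(S)}\Big)^\theta\ge\kappa^{\theta\Delta}e^{-\kappa x}=(\kappa/e)^{6\beta}.
\]
Applying \eqref{eq:mono} to $S\setminus C$ and then using \eqref{eq:x}, we reach the contradiction
\[
  1-\nu\le(e/\kappa)^{6\beta}\le\frac{ex}{6\beta}<\frac{x}{1+x}\le1-e^{-x}\le1-\nu .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
Let $(g_1,\dots,g_s)$ be $(\Delta,N,t)$-balanced, let $\beta\ge2$, and put
\[
  \Lambda=\Big(s-\frac{6\beta s}{\Delta}-N-t\Delta-2\Big)\log q-2\beta t-2\log s .
\]
For all sufficiently small $\eps$,
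\[
  d(P)\ge\frac{\Lambda}{1+2^{1-\beta}}\qquad\text{and}\qquad d_0(P)\ge2^{\beta-2}\Lambda .
\]
\end{proposition}
\begin{proof}
Start with $S=V^s$. Since $r(S)\le ks\le qs$, the initial potential satisfies
\begin{equation}\label{eq:start}
  \log\Phi(S)\ge(s-\theta s-2)\log q-2\log s .
\end{equation}
We shrink $S$ in rounds. Each round begins by replacing $S$ with a nonempty subset of largest potential, which is reduced. If now $|J(S)|<N$, we stop. Otherwise $|S|\ge2$, and we take the classes $C_1,\dots,C_L$ given by Lemma \ref{lem:step}.

\medskip
\textit{Case 1: every class has fewer than $4^{-\beta}|S|$ elements.} Let $C_l$ be a class that is not a singleton. From $\Phi(C_l)\le\Phi(S)$ and $W(C_l)\ge W(S)$, we get $|C_l|/|S|\le(r(C_l)/r(S))^2$. The geometric mean of our two bounds on $|C_l|/|S|$ gives
\[
  \frac{|C_l|}{|S|}\le2^{-\beta}\,\frac{r(C_l)}{r(S)} .
\]
By Lemma \ref{lem:step}(a), these classes together have at most $2^{-\beta}|S|$ elements. Hence $L\ge(1-2^{-\beta})|S|$.

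Replace $S$ with the set $S'$ of Lemma \ref{lem:step}(b). By \eqref{eq:mono} and the inequality $-\log(1-y)\le2y$ for $0\le y\le1/2$, this lowers $\log\Phi$ by at most $1+2^{1-\beta}$. It also lowers $\delta(S)$. No step increases $\delta(S)$, so Case 1 occurs at most $d(P)$ times.

\medskip
\textit{Case 2: some class $C$ has at least $4^{-\beta}|S|$ elements.} Since $L\ge2$, we have $C\ne S$. By Lemma \ref{lem:near}, there is $\sigma\in S\setminus C$ such that $D=D(\sigma,C)$ has at most $\Delta$ elements. Replace $S$ with a largest subset $S'$ of $C$ on which the coordinates in $D$ are constant. Then $|S'|\ge4^{-\beta}q^{-\Delta}|S|$, so $\log\Phi$ drops by at most $2\beta+\Delta\log q$.

We have $D\subset J(S)$ and $J(S')\subset J(C)\setminus D$, and $J(S)$ never grows. So the sets $D$ from different occurrences of Case 2 are pairwise disjoint. By Lemma \ref{lem:positive}, each of them is positive on every later set $J(S)$. If Case 2 occurred a $(t+1)$-st time, the first $t$ sets $D$ would all be positive on the current $J(S)$, which has at least $N$ elements. As the $g_i$ are balanced, Case 2 occurs at most $t$ times.

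\medskip
The process therefore stops, and at that point $\Phi(S)\le|S|\le q^N$. Comparing with \eqref{eq:start},
\[
  N\log q\ge(s-\theta s-2)\log q-2\log s-(1+2^{1-\beta})\,d(P)-t(2\beta+\Delta\log q).
\]
This is the bound for $d(P)$.

For $d_0(P)$, run the same process with the second version of Lemma \ref{lem:step}. In Case 1 the classes are nonempty, so $1<4^{-\beta}|S|$ and $|S'|\ge L-1\ge(1-2^{1-\beta})|S|$. Case 1 now occurs at most $d_0(P)$ times, and each occurrence lowers $\log\Phi$ by at most $2^{2-\beta}$. The rest is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Translate $Q$ so that the origin is in its interior. By taking $c_0$ large, we may assume $s\ge16$. Choose
\[
  \beta=\tfrac12\log s,\quad\Delta=\lceil\sqrt s\,\rceil,\quad t=\lceil5\log s\rceil,\quad N=\lceil10(p+\log s)\Delta\rceil .
\]
Then $\binom sN\le s^N\le2^{Nt/5}$ and $\sum_{i\le\Delta}\binom si\le s^{2\Delta}\le2^{N/5}$. Thus \eqref{eq:params} holds, and Lemma \ref{lem:balanced} provides a balanced tuple. Since $\log q\ge1$, we have
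\[
  \Lambda\ge\big(s-O((p+\log s)\sqrt s)\big)\log q
\]
with an absolute implied constant. Finally, $2^{1-\beta}=2/\sqrt s$ and $\log f_0(P)=s\log q$, so Proposition \ref{prop:lower} gives the theorem.
\end{proof}

\section{Depth of Cubes and Extremal Polytopes}\label{sec:polytopes}

A \textit{combinatorial $n$-cube} is a polytope with the face lattice of $[-1,1]^n$. Its graph is bipartite, and its depth is at most $n$ by Theorem \ref{thm:val}(a).\\

\noindent\textbf{Generic cubes.} $d(P)>n/5$ for every generic combinatorial $n$-cube $P$.
\begin{proof}
Let $m=d(P)$. The binomial theorem gives $\binom{m+n}{m}(1/6)^m(5/6)^n\le1$. Theorem \ref{thm:generic} with $r=n$ therefore yields $2^n\le12^m(6/5)^n$, that is, $(5/3)^n\le12^m$. The claim follows from $(5/3)^5>12$.
\end{proof}

\noindent\textbf{Cubes of prescribed depth.} Every integer from $1$ to $n-O(\sqrt n\log n)$ is the depth of a combinatorial $n$-cube.
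\begin{proof}
Theorem \ref{thm:product} with $Q=[-1,1]$ and $s=n$ gives a combinatorial $n$-cube $P$ of depth $n-O(\sqrt n\log n)$.

A combinatorial cube of depth $m$ is the convex hull of two opposite facets. By \eqref{eq:depth} and Theorem \ref{thm:val}(b), one of them has depth $m$ or $m-1$. Descending in this way from $P$ to an edge, we meet faces of all depths from $d(P)$ down to $1$. By Theorem \ref{thm:val}(c), multiplying such a face by a standard cube restores the dimension $n$ and preserves the depth.
\end{proof}

\noindent\textbf{Cubes of exponential ICNN depth.} For all large $n$, there are combinatorial $n$-cubes $P$ arbitrarily close to $[-1,1]^n$ with $d_0(P)\ge2^{n/3000}$.
\begin{proof}
Take $Q=[-1,1]$, $s=n$, and
\[
  \Delta=\lfloor n/100\rfloor,\qquad N=\lceil n/3\rceil,\qquad t=20,\qquad\beta=\Delta/30 .
\]
We have $N\ge10\Delta$. By \eqref{eq:entropy}, the left side of the second condition in \eqref{eq:params} is at most $2^n\cdot2^{2n}$, while the right side is at least $2^{10n/3}$. So a balanced tuple exists. Moreover,
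\[
  \Lambda\ge n-\frac n5-\frac n3-\frac n5-\frac{n}{75}-O(\log n)\ge\frac n5
\]
for large $n$. Since $\beta\ge n/3000-1$, Proposition \ref{prop:lower} gives the claim.
\end{proof}

We now determine the maximal depth.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from \eqref{eq:upper}, since $U(n,f)\ge n+1$. For the lower bound, let $h=\lfloor n/2\rfloor$, $r=f-n$ and $\ell=\log U(n,f)$. All error terms below are uniform in $f$.

Suppose first that $r\le n^{9/10}$. Let $P$ be a generic realization of the polar of $C_n(f)$, and let $m=d(P)$, so that $1\le m\le2\ell$. By \eqref{eq:U}, we have $\ell\ge r\log(h/r)$, and hence $r/\ell\to0$. Theorem \ref{thm:generic} and \eqref{eq:binom} give
\[
  \ell\le m+\psi(m,r)\le m+\ell\,\psi(2,r/\ell)=m+o(\ell).
\]

Suppose next that $r>n^{9/10}$. Put
\[
  s=\lfloor n^{4/5}\rfloor,\qquad x=\lfloor h/s\rfloor,\qquad y=\lfloor r/s\rfloor .
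\]
Both $x$ and $y$ tend to infinity, so $sx=(1-o(1))h$ and $sy=(1-o(1))r$. Let $Q$ be the polar of $C_{2x}(2x+y)$. Its dimension is $O(n^{1/5})=o(\sqrt s)$, and $\log f_0(Q)\ge(1-o(1))\psi(x,y)$ by Proposition \ref{prop:upper}. Theorem \ref{thm:product} gives a polytope $P$, combinatorially equivalent to $Q^s$, with
\[
  d(P)\ge(1-o(1))\,\psi(sx,sy)\ge(1-o(1))\,\psi(h,r)\ge(1-o(1))\,\ell .
\]
Here we used the homogeneity and monotonicity of $\psi$, and then Proposition \ref{prop:upper} again.

The polytope $P$ has dimension $2sx\le n$ and $2sx+sy$ facets. Taking a pyramid adds one dimension and one facet, and it does not decrease the depth by Theorem \ref{thm:val}(b). After $n-2sx$ such steps we have an $n$-polytope with $n+sy\le f$ facets. This proves the first statement.

The second statement follows from the first for all $n$ at least some constant $n_0$. For $4\le n<n_0$, recall that $C_4(k)$ has $k(k-3)/2$ facets and a complete graph. Let $k\ge5$ be the largest integer with $k(k-3)/2+n-4\le f$. The $(n-4)$-fold pyramid over $C_4(k)$ shows that $\dmax(n,f)\ge\log k$. On the other hand $f\le(k+1)^2+n_0$, so $\ell\le n_0\log f=O(\log k)$.
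\end{proof}

\noindent\textbf{Polytopes with at most $f$ facets.} The largest depth over all dimensions is $(\log\varphi+o(1))f$, where $\varphi=(1+\sqrt5)/2$.
\begin{proof}
The sum $\sum_h\binom{f-h}{h}$ is a Fibonacci number, of order $\varphi^f$. By \eqref{eq:U}, we have $U(n,f)\le2\binom{f-h}{h}$ for $h=\lfloor n/2\rfloor$, so \eqref{eq:upper} gives the upper bound.

Now let $h$ index the largest term of the sum, which is $\Omega(\varphi^f/f)$. This term is at most $f^h$, so $h\to\infty$. It exceeds $1$ for large $f$, so $2h<f$. Since $U(2h,f)\ge\binom{f-h}{h}$, Theorem \ref{thm:main} with $n=2h$ gives the lower bound.
\end{proof}

Our results do not determine the leading constant when the dimension is fixed. Applying Theorem \ref{thm:product} to polygons, and taking a pyramid if $n$ is odd, shows that all limit points of $\dmax(n,f)/\log f$ as $f\to\infty$ lie between $n/2-O(\sqrt n\log n)$ and $\lfloor n/2\rfloor$. The upper value is not attained for $n=2$, and we do not know whether it is attained for large $n$.

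\begin{thebibliography}{99}

\bibitem{AZ} N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. In \textit{Advances in Discrete and Computational Geometry}, Contemporary Mathematics 223, 1999.

\bibitem{AXK} B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. In \textit{International Conference on Machine Learning}, 2017.

\bibitem{Ath} C. A. Athanasiadis. The largest intersection lattice of a discriminantal arrangement. \textit{Beitr\"age zur Algebra und Geometrie} 40, 1999.

\bibitem{BBHRY} E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

\bibitem{BBY} E. Bakaev, F. Brunck and A. Yehudayoff. Approximation depth of convex polytopes. arXiv:2507.07779.

\bibitem{BY} E. Bakaev and A. Yehudayoff. A simplex-based measure of symmetry. arXiv:2607.03815.

\bibitem{BB} M. M. Bayer and K. A. Brandt. Discriminantal arrangements, fiber polytopes and formality. \textit{Journal of Algebraic Combinatorics} 6, 1997.

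\bibitem{BFMP} Y. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich. Small extended formulations for cyclic polytopes. \textit{Discrete \& Computational Geometry} 53, 2015.

\bibitem{two} F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587.

\bibitem{CT} T. M. Cover and J. A. Thomas. \textit{Elements of Information Theory}. Second edition, Wiley, 2006.

\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. \textit{SIAM Journal on Computing} 45, 2016.

\bibitem{HBDS} C. Hertrich, A. Basu, M. Di Summa and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. \textit{SIAM Journal on Discrete Mathematics} 37, 2023.

\bibitem{HS} C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.

\bibitem{McM} P. McMullen. The maximum numbers of faces of a convex polytope. \textit{Mathematika} 17, 1970.

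\bibitem{Val} J. L. Valerdi. On minimal depth in neural networks. arXiv:2402.15315.

\bibitem{Wen} J. G. Wendel. A problem in geometric probability. \textit{Mathematica Scandinavica} 11, 1962.

\bibitem{Whi} W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. \textit{Discrete \& Computational Geometry} 4, 1989.

\end{thebibliography}

\end{document}
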